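\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\it Proof:}]}{\hfill\rule{2mm}{2mm}\end{trivlist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\begin{center}
{\Large\bf Sharp Limits to the Regularity of Dead Time\\ \medskip at a Randomly Gated Elastic Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The refractoriness period $T_r$ produced by an elastic firing threshold has a variance larger than its squared mean $m^2$. We study how far this variance can be reduced, in positive recurrent one-dimensional diffusion models, if the elasticity is allowed to be a stationary process (a gate) independent of the membrane potential. It is shown that $P(T_r\le t)/t$ is always nonincreasing, so that the variance is at least $m^2/3$. When the lower boundary is reflecting or entrance, sharp results are obtained. The least variance is $m^2/3+(2/(3\lambda_0)+o(1))\,m\log m$ as $m\to\infty$, where $\lambda_0$ is the decay rate of the firing time. No reversible finite Markov gate improves on constant elasticity. For Markov gates with $n\ge2$ states, the least squared coefficient of variation that can be approached as $m\to\infty$ is $(n+4)/(3n)$.
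\end{abstract}

\section{Introduction}

In the theory of particle counters, and in the early neuronal models that borrowed from it, each output pulse is followed by a dead time of fixed length. For diffusion models a different source of refractoriness was proposed by Buonocore, Giorno, Nobile and Ricciardi \cite{BGNR}. The threshold $S$ is made elastic, with absorbing coefficient $\alpha$ and reflecting coefficient $\beta$. The neuron fires when the potential first touches $S$, and stays refractory until the potential is absorbed there. Buonocore, Esposito, Giorno and Valerio \cite{BEGV} obtained all the moments of this refractoriness period $T_r$. If $m$ is its mean and $\bar t$ is the mean firing time from the equilibrium distribution of the potential, their formula for the variance reads
\begin{equation}
V(T_r)=m^2+2\,\bar t\,m. \label{const}
\end{equation}
Whatever the diffusion, $T_r$ is therefore more variable than an exponential time, and quite unlike the fixed dead time of a counter.

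A natural attempt at a remedy is to let $\alpha/\beta$ fluctuate as a stationary process independent of the potential. Such a process will be called a gate. The class is very large, since it includes perfect clocks with a random phase. Yet it preserves the property on which \cite{BEGV} rests: the first exit time is the sum of the firing time and of an independent refractoriness period. Our purpose is to find out how much (\ref{const}) can be improved in this way.

Gated boundaries have long been used in chemical kinetics \cite{SSNM}. Spouge, Szabo and Weiss \cite{SSW} gave a renewal equation for Markov gates, and recent developments can be found in \cite{SKSR}. These works compute transforms and means for a given gate; we know of no earlier bound on the variance that is valid for all gates. Several bounds are known when no diffusion is present. The forward recurrence time of a stationary point process has a nonincreasing density \cite{DVJ}, and hence a squared coefficient of variation of at least $1/3$. In a reversible chain, hitting times from equilibrium are mixtures of exponentials \cite{Keilson}. The least variable absorption time of a finite chain is the Erlang one \cite{AS}, and the companion inequality for the third moment, obtained in \cite{OH} for acyclic chains, has recently been proved for all chains \cite{YZW,GGH}. None of these results applies directly to $T_r$, which begins with the potential at the threshold rather than in equilibrium. Indeed, its density need not be monotone (Remark \ref{r:nonmon}).

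In Section 2 we show that $P(T_r\le t)/t$ is nonincreasing for every gate and every diffusion considered in \cite{BEGV}. This excludes an absolute refractory period and yields $V(T_r)\ge m^2/3$. For a reflecting or entrance lower boundary we then show that the membrane noise forces a further term of order $m\log m$. In Section 3 three families of gates are analyzed. Periodic gates attain the logarithmic term with its exact constant, reversible finite gates never improve on (\ref{const}), and the best constant for long dead times is found for gates with $n$ states.

\section{Effect of Gating}

Let $X(t)$ be a regular time-homogeneous diffusion with lower boundary $r_1$, instantaneously reflected at the threshold $S$. Its scale density $h$ and speed density $k$ are positive and continuous on $(r_1,S]$. As in \cite{BEGV}, one of the following is always assumed:
\begin{description}
\item{\em (i)} $r_1$ is natural and nonattracting, and $K:=\int_{r_1}^Sk(x)\,dx$ is finite;
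\item{\em (ii)} $r_1$ is reflecting or entrance (so that $K$ is finite).
\end{description}
The Wiener, Ornstein--Uhlenbeck and Feller models of \cite{BEGV} belong to case {\it (ii)}.

We recall some standard facts \cite{IM,BS}, writing a tilde for Laplace transforms. The process $X$ is reversible, with equilibrium density $\bar k=k/K$, and has a symmetric transition density $p(t;x,y)$ with respect to $\bar k(y)\,dy$. Moreover,
\begin{equation}
u(t):=p(t;S,S)=1+\int_{(0,\infty)}e^{-st}\rho(ds) \label{u}
\end{equation}
for a positive measure $\rho$. The first passage time $T_x$ from $x$ to $S$ satisfies $E(e^{-\lambda T_x})=\tilde p(\lambda;x,S)/\tilde u(\lambda)$. Let $\bar T$ be the first passage time from equilibrium. Integration against $\bar k$ gives
\begin{equation}
E(e^{-\lambda\bar T})=\frac1{\lambda\,\tilde u(\lambda)},\qquad
\bar t:=E(\bar T)=\int_{(0,\infty)}\frac{\rho(ds)}s\in(0,\infty]. \label{Tbar}
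\end{equation}
We normalize the local time $L$ at $S$ by $E_xL(t)=\int_0^tp(s;x,S)\,ds$.

In case {\it (ii)} the Green operator of the process absorbed at $S$ has the finite trace $\int_{r_1}^Sh(z)\int_{r_1}^zk(y)\,dy\,dz$ on $L^2(\bar k)$. The absorbed process thus has discrete eigenvalues $0<\lambda_0<\lambda_1<\cdots$, and a normalized ground state $\psi_0$ that is positive on $(r_1,S)$. In particular $P(\bar T>t)\le e^{-\lambda_0t}$.

A {\it gate} is a nonnegative, measurable, strictly stationary process $\{\kappa(t),\,t\in\mathbb R\}$ that has locally bounded paths and is independent of $X$. With $\mathbf e$ an independent exponential variable of unit mean, the first exit time from $X(0)=x$ is
$$
\widehat T_x=\inf\Bigl\{t\ge0:\int_0^t\kappa(s)\,dL(s)>\mathbf e\Bigr\}.
$$
The refractoriness period $T_r$ is this time for $x=S$, and we put
$$
F(t)=P(T_r\le t),\qquad m=E(T_r).
$$
The constant gate $\kappa=\alpha/(\beta K)$ gives the model of \cite{BEGV}, with $m=1/\kappa$. For any gate, the shifted process $\kappa(T_x+\cdot)$ has the law of $\kappa$ and is independent of $X$. By the strong Markov property, $\widehat T_x$ is therefore distributed as $T_x+T_r$ with independent summands.

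It is useful to let the process run on after absorption. Take $X$ stationary on the whole time axis and, given $X$ and $\kappa$, let $\mathcal N$ be a Poisson process with intensity $\kappa(t)\,dL(t)$. Then $\mathcal N$ is a stationary point process. Let $W$ and $W'$ be the distances from $0$ to its nearest points on the right and on the left, and let $v(t)=P(W>t)$. Since $W$ is the first exit time from equilibrium,
\begin{equation}
W\stackrel{d}{=}\bar T+T_r\qquad\hbox{(independent summands).} \label{W}
\end{equation}

\begin{theorem}\label{t:star}
In cases {\it (i)} and {\it (ii)}, and for every gate, $F(t)/t$ is nonincreasing on $(0,\infty)$. If $m<\infty$, then
\begin{equation}
E\,\varphi(T_r)\ge\frac1{2m}\int_0^{2m}\varphi(t)\,dt \label{cx}
\end{equation}
for every convex function $\varphi$. In particular,
$$
E(T_r^j)\ge\frac{(2m)^j}{j+1}\quad(j=1,2,\ldots),\qquad V(T_r)\ge\frac{m^2}3 .
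$$
\end{theorem}

\begin{proof}
By stationarity, $v(t)-v(t+\delta)$ is the probability that $\mathcal N$ has no point in $(-t,0]$ and has a point in $(0,\delta]$. This is nonincreasing in $t$. Since $v$ is continuous and $v(0)=1$, the variable $W$ has a nonincreasing, possibly defective, density $w$.

From (\ref{Tbar}) and (\ref{W}) one has $\tilde F(\lambda)=E(e^{-\lambda T_r})/\lambda=\tilde u(\lambda)\tilde w(\lambda)$. Hence, for almost every $t$,
\begin{equation}
F(t)=\int_0^tu(t-s)\,w(s)\,ds=t\int_0^1u\bigl((1-y)t\bigr)\,w(yt)\,dy. \label{conv}
\end{equation}
By (\ref{u}), $u$ is nonincreasing too. The last integral is thus nonincreasing in $t$, and the first assertion follows because $F$ is continuous.

Consequently $F(t)-\min\{1,t/(2m)\}$ is nonnegative to the left of some point and nonpositive to its right. The two distributions have the same mean, so (\ref{cx}) follows from the cut criterion of Karlin and Novikoff \cite{KN}.
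\end{proof}

The next remark shows that gating is of little use for short dead times: as $m\to0$, it cannot lower the leading term of (\ref{const}).

\begin{remark}\label{r:wald}
For every gate, $\zeta:=L(T_r)$ has mean $m$, and $E(T_r^2)\ge2\,\bar t\,m$. If $m$ and $\bar t$ are finite, then
\begin{equation}
E\bigl[(T_r-\zeta)^2\bigr]=2\,\bar t\,m. \label{wald}
\end{equation}
\end{remark}

\begin{proof}
For $X(0)=S$, the inverse $\tau$ of $L$ is a subordinator with Laplace exponent $1/\tilde u$. By (\ref{Tbar}), $\tau(1)$ has mean $1$ and variance $2\bar t$. One has
\begin{equation}
\zeta=\inf\Bigl\{l:\int_0^l\kappa(\tau(y))\,dy>\mathbf e\Bigr\}, \label{zeta}
\end{equation}
which is a stopping time of $\tau$ once $\kappa$ and $\mathbf e$ are included in the initial $\sigma$-field. Given $\kappa$ and $\tau$ it has no finite atoms, so that $T_r=\tau(\zeta)$ almost surely. Wald's identities give $E(\zeta)=m$ and (\ref{wald}). Finally, $T_r^2$ is at least the sum of the squared jumps of $\tau$ up to $\zeta$, whose mean is $2\bar t\,E(\zeta)$.
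\end{proof}

We now turn to long dead times, assuming {\it (ii)} and $m<\infty$. Let $G(t)$ be the length of the gap of $\mathcal N$ that covers $t$, and put $G=G(0)=W+W'$. Since $P(W'>a,\,W>b)=v(a+b)$,
$$
E(W^2)=E(W'^2)=2\,E(WW')=2\int_0^\infty t\,v(t)\,dt .
$$
Hence $E(G)=2E(W)$ and $E(G^2)=3E(W^2)$. Together with (\ref{W}), this gives
\begin{equation}
M:=E(G)=2(m+\bar t\,),\qquad V(T_r)=\frac{(m+\bar t\,)^2}3+\frac{V(G)}3-V(\bar T). \label{gap}
\end{equation}
To approach $m^2/3$, the gate must therefore make $G$ nearly constant. If it opens briefly, the potential may miss the opening and a long gap results. If it opens for longer, many short gaps result. We quantify this conflict by means of
$$
q(a,b)=P\bigl(\mathcal N\hbox{ has no point in }(a,b]\bigm|\kappa\bigr)
=E\Bigl[\exp\Bigl\{-\int_a^b\kappa\,dL\Bigr\}\Bigm|\kappa\Bigr].
$$
This function is continuous, does not increase when the interval is enlarged, and satisfies $q(a,a)=1$.

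\begin{remark}\label{r:glue}
In case {\it (ii)}, for each $\delta\in(0,1)$ there is $\eta(\delta)\in(0,\delta]$, independent of the gate, with the following property. If $a\le b\le b'\le a'$, $q(a,b)\ge\delta$ and $q(b',a')\ge\delta$, then
$$
q(a,a')\ge\eta(\delta)\,e^{-\lambda_0(b'-b)} .
$$
\end{remark}

\begin{proof}
Choose $y>0$ such that $\{\psi_0<y\}$ has equilibrium probability at most $\delta/2$, and put $\varepsilon=y\delta/2$. In $L^2(\bar k)$, every $f$ with $0\le f\le1$ and $\langle f,1\rangle\ge\delta$ then satisfies $\langle f,\psi_0\rangle\ge\varepsilon$. Choose $r_0>0$ with $e^{-(\lambda_1-\lambda_0)r_0}\le\varepsilon^2/2$.

Fix the path of the gate, and suppose first that $r=b'-b\ge r_0$. Let $f_1(x)$ be the probability of no point in $(a,b]$ given $X(b)=x$, and $f_2(x)$ that of no point in $(b',a']$ given $X(b')=x$. There is no point in $(b,b']$ if $X$ avoids $S$ during that interval. If $P^0_r$ denotes the semigroup of the absorbed process, the Markov property and the eigenfunction expansion give
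$$
q(a,a')\ge\langle f_1,P^0_rf_2\rangle\ge\varepsilon^2e^{-\lambda_0r}-e^{-\lambda_1r}\ge\tfrac12\varepsilon^2e^{-\lambda_0r}.
$$
If $r<r_0$, replace $b$ by $b'-r_0$ and $a$ by $\min\{a,b'-r_0\}$. This preserves the hypotheses and does not increase $q(a,a')$. One may thus take $\eta(\delta)=\min\{\delta,\frac12\varepsilon^2e^{-\lambda_0r_0}\}$.
\end{proof}

\begin{theorem}\label{t:lower}
In case {\it (ii)}, uniformly over all gates with $E(T_r)=m$,
$$
V(T_r)\ge\frac{m^2}3+\Bigl(\frac2{3\lambda_0}-o(1)\Bigr)\,m\log m\qquad(m\to\infty).
$$
\end{theorem}

\begin{proof}
By (\ref{gap}), it suffices to prove $V(G)\ge(1-o(1))\lambda_0^{-1}M\log M$. We may assume $V(G)\le M\log^2M$. Fix an integer $N\ge4$ and set
$$
\ell=\frac MN,\qquad\delta=\frac1{2N},\qquad r=\Bigl(1-\frac1N\Bigr)\frac{\log M}{\lambda_0},\qquad
\mathcal A=\{0,-\ell,\ldots,-(N-2)\ell\}.
$$
All estimates below depend only on $N$ and on the diffusion.

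We first select a set of gate paths. Chebyshev's inequality gives
$$
P(|G-M|\ge\ell)\le N^2M^{-1}\log^2M,
$$
and the same quantity bounds $E\,q(a,a+M+\ell)=P(W>M+\ell)$. By Markov's inequality, with probability $1-o(1)$ the path of the gate satisfies both
\begin{equation}
P(G\ge M-\ell\mid\kappa)\ge\frac12,\qquad
\max_{a\in\mathcal A}\,q(a,a+M+\ell)\le\frac{\log^3M}M . \label{good}
\end{equation}

Fix such a path. A gap of length at least $(N-1)\ell$ that covers $0$ contains one of the intervals $(a,a+(N-2)\ell)$ with $a\in\mathcal A$. Hence there is $a_0\in\mathcal A$ such that, with $a_i=a_0+i\ell$,
$$
q(a_0,a_{N-2})\ge\delta,\qquad q(a_0,a_{N+1})\le M^{-1}\log^3M .
$$
Let $b$ be the largest $t\in[a_{N-2},a_{N+1}]$ for which $q(a_{N-2},t)\ge\delta$. Remark \ref{r:glue}, applied to two adjacent intervals, gives $q(a_0,b)\ge\delta':=\eta(\delta)$.

Suppose that some $t\in[b,b+r]$ satisfies $t\le a_{N+1}$ and $q(t,a_{N+1})\ge\delta$. A second application of Remark \ref{r:glue} then gives
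$$
q(a_0,a_{N+1})\ge\eta(\delta')\,e^{-\lambda_0r}=\eta(\delta')\,M^{-1+1/N},
$$
which is impossible for large $M$. The choice $t=a_{N+1}$ shows in particular that $b+r<a_{N+1}$. Recalling the definition of $b$, we obtain
$$
q(a_{N-2},t)<\delta,\qquad q(t,a_{N+1})<\delta\qquad(b<t\le b+r).
$$
For each such $t$, with conditional probability at least $1-2\delta$ there are points of $\mathcal N$ in $(a_{N-2},a_{N+1}]$ on both sides of $t$, and then $G(t)\le3\ell$.

These values of $t$ form an interval of length $r$ inside $[0,M+\ell]$. By stationarity,
$$
(M+\ell)\,V(G)=E\int_0^{M+\ell}\bigl(G(t)-M\bigr)^2dt\ge(1-o(1))\,r\,(1-2\delta)\,(M-3\ell)^2 .
$$
That is,
$$
V(G)\ge(1-o(1))\,\frac{(1-1/N)^2(1-3/N)^2}{1+1/N}\cdot\frac{M\log M}{\lambda_0}.
$$
Since $N$ is arbitrary, the proof is complete.
\end{proof}

\section{Analysis of three families of gates}

We first show that the bounds of Section 2 cannot be improved. We then examine how much is lost if the gate must obey detailed balance, or has only finitely many states.

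\subsection{Periodic gates}

Assume {\it (ii)}. Given $\kappa_0>0$ and $0<d<D$, let $\kappa(t)=\kappa_0$ if $t+DU$ belongs to $[0,d)$ modulo $D$, and $\kappa(t)=0$ otherwise, where $U$ is uniform on $(0,1)$. The intervals on which $\kappa=\kappa_0$ will be called windows.

The Green operator for the constant gate $\kappa_0$ is that of the absorbed process plus $f\mapsto\kappa_0^{-1}\langle f,1\rangle$; it is the operator in the recursion of \cite[Theorem 2.2]{BEGV}. Its norm is therefore at most
$$
1/\lambda_*:=1/\lambda_0+1/\kappa_0 ,
$$
and the associated self-adjoint semigroup has norm at most $e^{-\lambda_*t}$. Between windows the evolution is a contraction of $L^2(\bar k)$. Hence
\begin{equation}
P(j\hbox{ specified windows contain no point of }\mathcal N\mid\kappa)\le e^{-j\lambda_*d}. \label{miss}
\end{equation}

\begin{theorem}\label{t:sharp}
In case {\it (ii)}, the infimum $V_*(m)$ of $V(T_r)$ over all gates with $E(T_r)=m$ satisfies
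\begin{equation}
V_*(m)=\frac{m^2}3+\Bigl(\frac2{3\lambda_0}+o(1)\Bigr)\,m\log m\qquad(m\to\infty). \label{main}
\end{equation}
\end{theorem}

\begin{proof}
In view of Theorem \ref{t:lower}, only the upper bound is needed. Fix $\kappa_0$, let $D$ be large and take $d=\lambda_*^{-1}\log D$. Among the windows lying entirely to the right of $0$, let $J_+$ be the number of empty ones that precede the first nonempty one. Define $J_-$ likewise on the left, and put $J=J_++J_-$. By (\ref{miss}), $P(J_\pm\ge j\mid\kappa)\le D^{-j}$, so that $E(J^2\mid\kappa)=O(1/D)$.

If $0$ is outside the windows, then $D-d\le G\le D+d+JD$, and $E[(G-D)^2\mid\kappa]=O(D)$. If $0$ is inside a window, which has probability $d/D$, then $0\le G\le2D+d+JD$, and $E[(G-D)^2\mid\kappa]\le(1+o(1))D^2$. Therefore
$$
V(G)\le E[(G-D)^2]\le(1+o(1))\,\lambda_*^{-1}D\log D,\qquad M=E(G)\sim D.
$$

By (\ref{miss}) one also has $v(t)\le D^{2-t/D}$. Since $L$ is continuous, dominated convergence shows that $M=2\int_0^\infty v(t)\,dt$ depends continuously on $D$. Every large value of $m$ is thus attained, with $D\sim2m$. Now (\ref{gap}) gives the upper bound with $\lambda_*$ in place of $\lambda_0$, and $\lambda_*\to\lambda_0$ as $\kappa_0\to\infty$.
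\end{proof}

For instance, the Wiener model with zero drift and infinitesimal variance $\sigma^2$, reflected at $r_1$, has $\lambda_0=\pi^2\sigma^2/(8(S-r_1)^2)$. The coefficient of $m\log m$ in (\ref{main}) is then $16(S-r_1)^2/(3\pi^2\sigma^2)$.

Periodic gates also show that the monotonicity of $F(t)/t$ in Theorem \ref{t:star} cannot be strengthened to concavity of $F$.

\begin{remark}\label{r:nonmon}
In case {\it (ii)}, fix $\kappa_0$ and $d$ with $e^{-\lambda_*d}\le1/4$. For all large $D$, the density of $T_r$ is strictly increasing on $(D+d,\,2D-d)$.
\end{remark}

\begin{proof}
Let $\gamma(A)$ be the mean number, per unit time, of gaps of $\mathcal N$ with length in $A$. Then $w(t)=\gamma(t,\infty)$ (cf.\ \cite{DVJ}). The measure $\gamma$ has total mass $\kappa_0d/D$ and vanishes on $(D+d,2D-d)$. By (\ref{miss}), two consecutive windows are both nonempty with probability at least $1/2$, so $\gamma[D-d,D+d]\ge1/(2D)$. From (\ref{conv}),
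$$
F(t)=\int\gamma(dx)\int_{(t-x)^+}^tu(y)\,dy .
$$
For $t$ in the stated interval, (\ref{u}) then gives
$$
F''(t)=\int_{(0,\infty)}s\,e^{-st}\Bigl[\int_{(0,D+d]}e^{sx}\gamma(dx)-\frac{\kappa_0d}D\Bigr]\rho(ds).
$$
The reflected process also has discrete spectrum, so the nonzero measure $\rho$ is carried by $[s_1,\infty)$ for some $s_1>0$. The bracket is positive there as soon as $e^{s_1(D-d)}>2\kappa_0d$.
\end{proof}

\subsection{Reversible gates}

From now on either {\it (i)} or {\it (ii)} is allowed, but we assume $\bar t<\infty$. Otherwise $E(T_r^2)=\infty$ for every gate, by Remark \ref{r:wald}.

A {\it Markov gate} is one of the form $\kappa(t)=\kappa_{Y(t)}$. Here $Y$ is a stationary irreducible finite Markov chain, with generator $Q$ and equilibrium row vector $\omega$, and the rates $\kappa_i\ge0$ are not all zero. Put $\Lambda=\diag(\kappa_i)$ and
$$
Z(\lambda)=\int_0^\infty e^{-\lambda t}u(t)\,(e^{tQ}-\one\omega)\,dt,\qquad
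B(\lambda)=I+\Lambda^{1/2}Z(\lambda)\Lambda^{1/2},\qquad \xi=\Lambda^{1/2}\one .
$$
The matrix $Z$ is analytic near $\lambda=0$, since $e^{tQ}-\one\omega$ decays exponentially.

We use the renewal argument of \cite{SSW}. For $X(0)=S$ and $\lambda>0$, let $y$ be the row vector with entries
$$
y_i=E\int_0^{T_r}e^{-\lambda t}\,1\{Y(t)=i\}\,dL(t).
$$
Then $E[e^{-\lambda T_r};\,Y(T_r)=i]=\kappa_iy_i$, and so $\Phi:=E(e^{-\lambda T_r})=y\Lambda\one$. The same integral over $(0,\infty)$ has mean $\tilde u\,\omega_i$. Splitting it at $T_r$ gives $\tilde u\,\omega=y+y\Lambda(Z+\tilde u\one\omega)$, that is,
$$
y\,(I+\Lambda Z)=\tilde u\,(1-\Phi)\,\omega .
$$
Suppose that, for $\lambda\ge0$, the matrix $B$ is invertible and $\langle\xi,B^{-1}\xi\rangle_\omega>0$, where $\langle\cdot,\cdot\rangle_\omega$ is the inner product of $\ell^2(\omega)$. Since $(I+\Lambda Z)^{-1}\Lambda=\Lambda^{1/2}B^{-1}\Lambda^{1/2}$, one obtains
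$$
\frac1{\Phi}=1+\frac{\mathcal E(\lambda)}{\tilde u(\lambda)},\qquad
\mathcal E(\lambda):=\frac1{\langle\xi,B(\lambda)^{-1}\xi\rangle_\omega}.
$$
By (\ref{Tbar}), $1/\tilde u(\lambda)=\lambda-\bar t\lambda^2+o(\lambda^2)$. Expansion at $\lambda=0$ thus yields
\begin{equation}
m=\mathcal E(0),\qquad V(T_r)=m^2+2\,\bar t\,m-2\,\mathcal E'(0). \label{markov}
\end{equation}

\begin{theorem}\label{t:rev}
If $\bar t<\infty$ and the Markov gate is reversible, then $V(T_r)\ge m^2+2\,\bar t\,m$. Equality holds only if all the $\kappa_i$ are equal.
\end{theorem}

\begin{proof}
The matrix $e^{tQ}-\one\omega$ is self-adjoint on $\ell^2(\omega)$, vanishes on constants, and is positive definite on their orthogonal complement. The same is then true of $Z(\lambda)$ and $-Z'(\lambda)$ for $\lambda\ge0$. Hence $B\ge I$, and (\ref{markov}) applies. With $f=\Lambda^{1/2}B(0)^{-1}\xi$,
$$
(1/\mathcal E)'(0)=-\langle f,Z'(0)f\rangle_\omega\ge0,
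$$
so that $\mathcal E'(0)\le0$. Equality forces $f$ to be constant. In that case $Z(0)f=0$, whence $B(0)^{-1}\xi=\xi$ and $f=\Lambda\one$.
\end{proof}

Any improvement on (\ref{const}) by a Markov gate thus requires a violation of detailed balance, and in particular at least three states.

\subsection{Gates with $n$ states}

We shall use the following known inequality (\cite[Theorem 4.2]{YZW}; see also \cite[Theorem 7]{GGH}, and \cite{OH} for acyclic chains). If $C$ is the absorption time of a continuous-time Markov chain with at most $j$ transient states and any initial law, then
\begin{equation}
E(C)\,E(C^3)\ge\frac{j+2}{j+1}\,\bigl[E(C^2)\bigr]^2 . \label{ph}
\end{equation}
Equality holds for the Erlang law with $j$ stages. Put
$$
c_n=\frac{n+4}{3n}\qquad(n\ge2),
$$
so that $c_2=1$, $c_3=7/9$, $c_4=2/3$, and $c_n$ decreases to $1/3$.

We begin with the gate alone. In the next theorem a direct use of (\ref{ph}) would give only $c_{n+1}$; a variational argument removes one state.

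\begin{theorem}\label{t:mmpp}
Let $\kappa_{Y(t)}$ be a Markov gate with $n\ge3$ states, and let $\zeta$ be the first positive point of a Poisson process with random intensity $\kappa_{Y(t)}\,dt$. Then $V(\zeta)\ge c_n[E(\zeta)]^2$.
\end{theorem}

\begin{proof}
Let $R=\diag(\omega)(\Lambda-Q)$ and $\nu_i=\omega_i\kappa_i$. The matrix $\Gamma=R^{-1}$ has positive entries. Both the row sums and the column sums of $R$ are the $\nu_i$, so
\begin{equation}
\Gamma\nu=\Gamma^T\nu=\one,\qquad
f^TRf=\sum_i\nu_if_i^2+\frac12\sum_{i\ne j}\omega_iQ_{ij}(f_i-f_j)^2 \label{flow}
\end{equation}
for every vector $f$. For a nonzero vector $x\ge0$ define
$$
|x|=\sum_ix_i,\quad\mu_2(x)=x^T\Gamma x,\quad\mu_3(x)=x^T\Gamma\diag(x)\Gamma x,\quad
H(x)=\frac{|x|\,\mu_3(x)}{\mu_2(x)^2}.
$$
Since $E(\zeta^j)=j!\,\omega(\Lambda-Q)^{-j}\one$, one has $E(\zeta)=\mu_2(\omega)$ and $E(\zeta^2)=2\mu_3(\omega)$. It therefore suffices to prove $H\ge2(n+1)/(3n)$. The function $H$ is continuous and homogeneous of degree zero. Let $x$ minimize it, with $|x|=1$.

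\noindent{\it Case 1: some $x_i$ vanishes.} Start the chain from $\nu/|\nu|$, kill it at rate $\kappa_i$ in state $i$, and let $C$ be the integral of $x_{Y(t)}/\omega_{Y(t)}$ over its lifetime. Then
$$
|\nu|\,E(C^j)=j!\,\nu^T(\Gamma\diag(x))^j\one ,
$$
which equals $|x|$, $2\mu_2(x)$ and $6\mu_3(x)$ for $j=1,2,3$. By a time change, $C$ is an absorption time for a chain on the states with $x_i>0$, of which there are at most $n-1$. Hence (\ref{ph}) gives $H(x)\ge2(n+1)/(3n)$.

\noindent{\it Case 2: all $x_i$ are positive.} Put $f=\Gamma x$, $g=\Gamma^Tx$ and $\Sigma=\sum_i\nu_if_ig_i$. By (\ref{flow}), the derivatives of $|x|$, $\mu_2$ and $\mu_3$ in the direction $\nu$ are $|\nu|$, $2$ and $\Sigma+2\mu_2$. The derivative of $\log H$ vanishes, which with $a=|\nu|\mu_2$ reads
\begin{equation}
a+\frac{\Sigma/\mu_2+2}{H}=4. \label{crit}
\end{equation}
Again by (\ref{flow}), $\sum\nu_if_i=1$ and $\sum\nu_if_i^2\le f^TRf=\mu_2$, and the same holds for $g$. The Cauchy--Schwarz inequality gives
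$$
4/|\nu|\le\sum_i\nu_i(f_i+g_i)^2\le2\mu_2+2\Sigma,
$$
that is, $\Sigma/\mu_2\ge2/a-1$. Substitution in (\ref{crit}) yields
$$
4\ge a+\frac2{aH}+\frac1H\ge2\sqrt{\frac2H}+\frac1H .
$$
If $H\le8/9$, the right-hand side is at least $3+9/8>4$. Hence $H>8/9\ge2(n+1)/(3n)$.
\end{proof}

\begin{theorem}\label{t:n}
Let $\bar t<\infty$ and $n\ge2$.
\begin{description}
\item{\em (a)} Every Markov gate with $n$ states satisfies
$$
\frac{\sqrt{V(T_r)}}m\ge\sqrt{c_n}-\sqrt{\frac{2\bar t}m}\,.
$$
\item{\em (b)} If exactly one of the $\kappa_i$ is positive, then $V(T_r)\ge c_nm^2$.
\item{\em (c)} There are gates as in {\it (b)} along which $m\to\infty$ and $V(T_r)/m^2\to c_n$. Thus $c_n$ is optimal in both {\it (a)} and {\it (b)}.
\end{description}
\end{theorem}

\begin{proof}
{\it (a)} A chain with two states is reversible, so for $n=2$ Theorem \ref{t:rev} applies. Let $n\ge3$. Since $\tau$ is a subordinator independent of $Y$, the process $Y(\tau(l))$ is again a stationary irreducible Markov chain on $n$ states. By (\ref{zeta}), Theorem \ref{t:mmpp} applies to $\zeta=L(T_r)$, which has mean $m$. The claim follows from (\ref{wald}) and Minkowski's inequality.

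\noindent{\it (b)} Let $0$ be the state with $\kappa_0>0$. Let $\theta=-Q_{00}$, and let $C$ be the duration of an excursion of $Y$ from $0$. Then $1/\omega_0=1+\theta E(C)$, and the Laplace transform of $(e^{tQ})_{00}$ is
$$
\frac1{s+\theta\,[1-E(e^{-sC})]}=\frac{\omega_0}{s\,\phi(s)},\qquad
\phi(s):=\omega_0\Bigl[1+\theta\int_0^\infty e^{-st}P(C>t)\,dt\Bigr].
$$
The function $\phi$ is the Laplace transform of a nonnegative random variable $W_0$, with $E(W_0)=\omega_0\theta E(C^2)/2$ and $E(W_0^2)=\omega_0\theta E(C^3)/3$. It is decreasing and log-convex, it lies between $\omega_0$ and $1$, and $s\phi(s)$ is increasing. Put $z(s)=(1/\phi(s)-1)/s\ge0$. By (\ref{u}),
\begin{equation}
\mathcal E(\lambda)=\frac1{\omega_0\kappa_0}+\frac{Z_{00}(\lambda)}{\omega_0}
=\frac1{\omega_0\kappa_0}+z(\lambda)+\int_{(0,\infty)}z(\lambda+s)\,\rho(ds). \label{one}
\end{equation}
In particular $Z_{00}\ge0$, so (\ref{markov}) applies, and $m\ge z(0)$.

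One has $z(0)=E(W_0)$ and $z'(0)=[E(W_0)]^2-E(W_0^2)/2$. Using (\ref{ph}) with $j=n-1$, and $\omega_0\theta E(C)\le1$, we find
\begin{equation}
z'(0)\le\tfrac12(1-c_n)\,z(0)^2. \label{z0}
\end{equation}
For $s>0$, the properties of $\phi$ give
$$
s^2z'(s)=1-\frac{(s\phi)'}{\phi^2}\le1-\frac{(s\phi)'}{\phi}=-\frac{s\,\phi'(s)}{\phi(s)}\le-s\,\phi'(0)=s\,z(0).
$$
By (\ref{one}) and (\ref{Tbar}), it follows that $\mathcal E'(0)\le\frac12(1-c_n)m^2+\bar t\,m$. The claim now follows from (\ref{markov}).

\noindent{\it (c)} Let $Y$ run through the cycle $0\to1\to\cdots\to n-1\to0$, with mean sojourn time $D^{1/2}$ in state $0$ and $D$ in each other state. Take $\kappa_0=1$ and let $D\to\infty$. Then $C$ is Erlang with $n-1$ stages, $1/\omega_0=O(D^{1/2})$ and $\omega_0\theta E(C)\to1$. Hence $z(0)\sim nD/2$, and (\ref{z0}) is an equality up to $o(D^2)$.

Since $1-\phi(s)\le\min\{1,sz(0)\}$ and $\phi\ge\omega_0$, one has $z(s)\le\omega_0^{-1}\min\{1/s,z(0)\}$. Since $sz(s)$ is increasing, $z'(s)\ge-z(s)/s$. From (\ref{one}) and (\ref{Tbar}) we obtain
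$$
m=z(0)+O(D^{1/2}),\qquad\mathcal E'(0)\ge z'(0)-O(D^{3/2}).
$$
By (\ref{markov}), $V(T_r)\le(c_n+o(1))\,m^2$, which together with {\it (b)} completes the proof.
\end{proof}

We have not decided whether the correction term in Theorem \ref{t:n}{\it (a)} can be dropped when several $\kappa_i$ are positive.

Finally, all the bounds above concern a gate that is independent of the potential and in equilibrium when the passage begins. They do not cover a gate that is restarted by the firing, or one whose phase has become locked to earlier spikes. They show that, in a one-dimensional diffusion model with an elastic threshold, some coupling of this kind is needed for a randomly fluctuating elasticity to produce an absolute refractory period, or even a dead time with coefficient of variation below $1/\sqrt3$.

\end{document}
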